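# Profit Maximization over a Known Social Network with an Unknown Demand Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the profit maximization problem of Lu and Lakshmanan, a seller chooses seeds and personal prices in a social network where only buyers spread influence. The problem takes the distribution of valuations as given. We determine, up to logarithmic factors, what it costs not to know it.

Our seller knows the network, runs a single campaign, and may add seeds during the campaign at a fixed positive cost each. The $n$ users have i.i.d. valuations in $[0,1]$. Each is quoted one price, in the round in which she is influenced, and answers yes or no. On worst-case linear threshold networks, the minimax regret is $\tilde\Theta(n^{3/4})$ for arbitrary distributions and $\tilde\Theta(n^{5/7})$ for regular ones. Without word of mouth, the exponents are $2/3$ and $1/2$.

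The rates hold against the best fixed seeds and prices, and also against a fully adaptive seller who knows the distribution. For the first benchmark, they are attained in polynomial time on acyclic linear threshold networks. They also extend to all submodular threshold models, given an optimizer for known distributions. The main tool is a lemma showing that a few extra seeds repair the damage caused by unexpected refusals, however deep the cascade.

## 1 Introduction

Viral marketing rests on the idea that one sale can produce others. Domingos and Richardson [5] brought this idea to data mining, and Kempe, Kleinberg and Tardos [8] turned it into the problem of choosing influential seeds. Lu and Lakshmanan [11] then separated hearing about a product from buying it. In their Linear Threshold model with user Valuations (LT-V), an influenced user buys only if her valuation covers her price, and only buyers influence others. Their problem ProMax asks for the seeds and prices that maximize revenue minus acquisition costs.

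ProMax needs the distribution of valuations, which is hard to obtain for a new product. As Lu and Lakshmanan stress, customers disclose a yes or a no and keep their valuations private. Their experiments use a normal distribution fitted to 276 camera reviews, and they leave better ways of learning valuations to future work.

Small errors in this input can be very costly. Take a path of $n$ users who all have the same valuation. Seeding the first user and charging everyone that valuation earns $\Theta(n)$. If each user instead has valuation zero with probability $\varepsilon$, the same plan earns $O(1/\varepsilon)$. Moreover, a product is launched only once, so the seller cannot learn by repeating the campaign.

We therefore ask the question of Kleinberg and Leighton [9] for viral marketing: *what is the value of knowing the demand curve?* We assume that the network is known, that all users share one valuation distribution, and that seeds can be added during the campaign. The minimax regret is as follows.

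| Valuation distribution | No word of mouth | Worst-case LT-V network |
|---|---|---|
| Arbitrary | $\tilde\Theta(n^{2/3})$ [9] | $\tilde\Theta(n^{3/4})$ |
| Regular | $\tilde\Theta(n^{1/2})$ [16] | $\tilde\Theta(n^{5/7})$ |

The upper bounds require no assumption on the depth, degrees or cycles of the network. They hold even against an informed seller who adapts both seeds and prices, although the policy for that benchmark is not computationally efficient.

Against the ProMax optimum, we give two explicit algorithms. The first runs in polynomial time on acyclic LT-V networks and loses no approximation factor. The second turns any ProMax solver into a learning policy for any submodular threshold model, including independent cascade. Without submodularity, regret can be linear.

The lower bounds hold on trees of depth at most three. The right discount for a user depends on demand at the prices her followers will pay, and they hear of the product only after she buys. As a result, a test market at the start of the campaign achieves the optimal worst-case rate. For independent cascade, the $n^{3/4}$ bound persists even if the seller may postpone quotes at will.

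**Road-map.** Sec. 2 reviews earlier work. Sec. 3 defines the problem and proves the lower bounds and the repair lemma. Sec. 4 gives the algorithms, and Sec. 5 concludes.

## 2 Background and Related Work

**Profit and pricing in networks.** The linear threshold (LT), independent cascade (IC) and general threshold models are studied in [8]; see [13] for submodular thresholds. Hartline et al. [6] and Arthur et al. [3] analyze influence-and-exploit pricing, and Tang et al. [17] study seed selection with costs. These works take the users' response as known. The PAGE algorithm of [11] prices a seed by adding her profit potential to the revenue from her purchase. Our recursions in Secs. 3.2 and 4.2 apply this idea to every user.

**Learning a demand curve.** The rates without a network are due to Kleinberg and Leighton [9] and Singla and Wang [16]. Paes Leme et al. [14, 15] show that learning a whole distribution to Lévy distance $\varepsilon$ takes $\tilde\Theta(\varepsilon^{-3})$ yes/no queries in general, and $\tilde\Theta(\varepsilon^{-5/2})$ under regularity. Lemma 3 is a variant of their upper bound. Our perturbations of demand curves follow [9, 14], and the testing arguments are standard [18]. The networks that force the seller to pay for this information are new.

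**Learning under diffusion.** The closest work is by Agrawal, Yin and Zeevi [1]. They obtain regret $\tilde O(n^{2/3})$ for a single launch in the Bass model, which has two unknown parameters, a known price response and no network. Online influence maximization [10] learns edge strengths over repeated trials. Bracale and Michailidis [4] learn prices from repeated equilibria of a network consumption game. The sensitivity of cascades to their parameters motivates robust influence maximization [7]. The theme that extra seeds can replace information appears in [2], where the missing information is the network.

## 3 The LT-V Model with an Unknown Demand Curve and Its Properties

### 3.1 Model and Problem Definition

A network has a set $V$ of $n$ users. User $z$ has a monotone activation function $f_z:2^{V\setminus\{z\}}\to[0,1]$ with $f_z(\emptyset)=0$, and a threshold $\theta_z$ uniform on $(0,1]$. The network is *submodular* if every $f_z$ is. Two examples are:

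- **LT-V:** $f_z(R)=\sum_{u\in R}w_{uz}$, where $w_{uz}\ge0$ and $\sum_u w_{uz}\le1$. The out-weights $d_u=\sum_z w_{uz}$ satisfy $\sum_u d_u\le n$.
- **IC-V:** $f_z(R)=1-\prod_{u\in R}(1-w_{uz})$.

Valuations are i.i.d. in $[0,1]$, with *demand curve* $Q(p)=\Pr[v\ge p]$. Atoms are allowed. All thresholds and valuations are independent. We call $Q$ *regular* if $1/Q$ is convex on $\{p\ge0:Q(p)>0\}$. For smooth distributions this is Myerson's condition, since both say that $2Q'^2\ge QQ''$. Each seed has a fixed acquisition cost $c\in(0,1)$.

**Diffusion Dynamics.** All users start inactive, and the campaign runs in rounds $0,1,\dots$. At the start of a round, every inactive $z$ with $f_z(R)\ge\theta_z$ *arrives*, where $R$ is the set of adopters. During the round, the seller may also *seed* inactive users.

A user who arrives or is seeded is *influenced* and must be quoted one price in that round. She adopts if her valuation is at least the price, and she is never quoted again. The seller can *decline* her by quoting the price 2. The seller sees all arrivals and acts one step at a time, in any order, seeing each answer before the next step. It may stop at the start of any round without arrivals. Rounds in which nobody is influenced change nothing, and we omit them from histories.

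**Benchmarks.** Let $\pi_Q(\Pi)\in[-n,n]$ be the expected payments minus acquisition costs of a possibly randomized policy $\Pi$. A *plan* $(S,\mathbf p)$ seeds $S$ in round 0 and fixes all prices in advance. Let $\mathrm{OPT}(Q)$ be the profit of the best plan, which is the ProMax optimum of [11]. Let $\mathrm{OPT}^*(Q)=\sup_\Pi\pi_Q(\Pi)$.

The adopters of a plan form the smallest set closed under the adoption rule, so lowering prices only adds adopters. Hence rounding a plan's prices down to multiples of $\varepsilon$ loses at most $\varepsilon n$.

**Definition 1 (Minimax regret).** For a class $\mathcal F$ of curves,
$$\mathcal R_n(\mathcal F)=\sup_G\ \inf_\Pi\ \sup_{Q\in\mathcal F}\ [\mathrm{OPT}(Q)-\pi_Q(\Pi)],$$
where $G$ ranges over LT-V networks with $n$ users. Define $\mathcal R_n^*$ in the same way with $\mathrm{OPT}^*$. Unless stated otherwise, regret is measured against $\mathrm{OPT}$.

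**Theorem 1.** *Fix $c\in(0,1)$. For the class of all curves,*
$$\Omega(n^{3/4})\le\mathcal R_n\le\mathcal R^*_n\le O(n^{3/4}\log^2n).$$
*For the class of regular curves,*
$$\Omega(n^{5/7})\le\mathcal R_n\le\mathcal R^*_n\le O(n^{5/7}\log^3n).$$

The lower bounds are Theorems 2 and 3. The upper bounds follow from Theorem 7.

### 3.2 A Restricted Special Case: Shallow Trees

In this subsection and in Theorem 4, we measure money in units of $c/8$. A seed then costs 8, and we use valuations in $[0,8]$.

Each tree has a root, joined by edges of weight 1 to users called *brokers*. Each broker has two children, called *relays*, and each relay has at most two children, called *leaves*. Isolated users pad the network to size $n$. On such trees LT-V and IC-V coincide.

Let $g(y)=\max_pQ(p)(p+y)$. For every non-root user, define her *potential* and her *worth*, from the bottom up, by
$$Y_u=\sum_z w_{uz}W_z,\qquad W_u=g(Y_u).$$
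Quoting $p$ to $u$ *yields* $Q(p)(p+Y_u)$ and has *loss* $\ell_u=W_u-Q(p)(p+Y_u)\ge0$. A broker who is never quoted counts as quoted an infinite price, with loss $W_u$. Let $L$ be the total loss plus four times the number of non-root seeds.

The *opening* is the campaign up to the end of the round after the root adopts. If the root never adopts, it is the whole campaign. All quotes to brokers occur in the opening.

**Lemma 1.** *Suppose all worths are at most 4.*

*(a) Every policy has regret at least $\mathbb E L-8$.*

*(b) Suppose every price in a set $I$ has loss at least $\gamma\in(0,1/2]$ for every broker. Then the opening contains at most $1+L/\gamma$ quotes in $I$.*

*Proof.* (a) The threshold of a child $z$ of $u$ has no effect before $u$ adopts. Hence $\Pr[z\text{ arrives}]\le w_{uz}\Pr[u\text{ adopts}]$. A user's valuation has no effect before she is quoted. So for every non-root $u$,
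$$\mathbb E[\text{payment of }u]+\sum_{z\text{ child of }u}W_z\Pr[z\text{ arrives}]\le\mathbb E\big[\mathbf 1\{u\text{ is quoted}\}(W_u-\ell_u)\big].\tag{1}$$
Sum over $u$. The worths of arriving relays and leaves cancel. A non-root seed has worth at most 4 and costs 8, and the root pays at most her cost. Thus the profit is at most $\sum_{\text{brokers}}W_u-\mathbb EL$. On the other hand, seeding the root at price 0 and quoting zero-loss prices elsewhere earns $\sum_{\text{brokers}}W_u-8$.

(b) Unseeded brokers arrive only in the last round of the opening. So any user quoted in the opening, other than the root and the brokers, lies in the subtree of a non-root seed. Such a subtree has at most $7\le4/\gamma$ users. Each quote in $I$ to a broker adds at least $\gamma$ to $L$. ∎

We also use the following consequence of Pinsker's inequality and the chain rule for relative entropy. Suppose $Q=Q'$ outside a set $I$, and $(Q-Q')^2\le\delta\,Q'(1-Q')$ on $I$. Run a policy up to a stopping time, and let $N_I$ count its quotes in $I$. The laws of the history under $Q$ and $Q'$ then have total variation distance
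$$\mathrm{TV}\le\sqrt{\delta\,\mathbb E_QN_I/2}.\tag{2}$$

**Theorem 2.** *There are trees of depth two on which every policy has regret $\Omega(n^{3/4})$ for some demand curve.*

*Proof.* Take $m=\lfloor(n-1)/3\rfloor$ brokers, no leaves, and all weights 1. Let $m$ be large and $\eta=m^{-1/4}$. Put $Q_0(0)=1$,
$$Q_0(p)=\min\{\tfrac12+\eta,\ 1/p\}\quad(0<p\le8),$$
and $Q_0(p)=0$ for $p>8$. Let $J=\lceil1/(8\eta)\rceil$ and $x_j=4(1+4\eta)^j$, so that $x_J\le7$. For $1\le j\le J$, obtain $Q_j$ by raising $Q_0$ to $1/x_{j-1}$ on $I_j=(x_{j-1},x_j]$. On $I_j$ the two curves lie in $[1/7,1/4]$ and differ by at most $\eta$. So (2) applies with $\delta=10\eta^2$.

Under $Q_0$, a broker has potential 2. Price 0 yields 2, price $1/(\frac12+\eta)$ yields $2+2\eta$, and prices in $(4,8]$ yield at most $3/2$. Thus price 0 loses at least $2\eta$, and Lemma 1(b) applies to $(4,8]$ with $\gamma=1/2$.

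Under $Q_j$, a broker has potential $2+8\eta$, which is the yield of price 0. A price in $I_j$ yields at most $\frac32+6\eta$. Any other positive price yields at most
$$1+(\tfrac12+\eta)(2+8\eta)\le2+7\eta.$$
Thus every positive price loses at least $\eta$.

Let $Z$ be the fraction of brokers quoted 0, which is determined by the opening. If $\mathbb E_0L\ge m^{3/4}/2000$, Lemma 1(a) finishes the proof. Otherwise $\mathbb E_0Z\le1/4$. Also, by Lemma 1(b), some $j$ has $\mathbb E_0N_{I_j}\le8\eta(1+m^{3/4}/1000)$ in the opening. For this $j$, (2) gives $\mathrm{TV}\le1/4$. Hence $\mathbb E_jZ\le1/2$ and $\mathbb E_jL\ge\eta m/2=m^{3/4}/2$. ∎

Regularity rules out these hidden revenue peaks. We instead make different parts of the network depend on different parts of the curve.

**Theorem 3.** *There are trees of depth three on which every policy has regret $\Omega(n^{5/7})$ for some regular demand curve.*

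*Proof.* **The curves.** Define the increasing convex function
$$H(p)=\begin{cases}1+2p,&0\le p\le1,\\[2pt] 2+p^2+\dfrac{(p-2)_+^3}{3-p},&1\le p<3.\end{cases}$$
Its tangent at $x\in[1,2]$ is $p\mapsto2x(p+y(x))$, where $y(x)=(2-x^2)/(2x)$.

Let $K$ be large. Divide $I=[1.1,1.3]$ into $K$ intervals $I_i$, with centers $x_i$ and half-length $h=1/(10K)$. Put $y_i=y(x_i)$. For $\sigma\in\{0,1\}^K$, obtain $H_\sigma\ge H$ by replacing $H$ with its chord on each $I_i$ with $\sigma_i=1$. Then $Q_\sigma=1/H_\sigma$, extended by zero for $p\ge3$, is regular. On $I$ these curves lie in $[1/4,1/3]$, and flipping $\sigma_i$ changes the curve only on $I_i$, by at most $h^2/9$. So (2) applies with $\delta=h^4$.

The tangent at $\sqrt2\notin I$ shows that $g(0)=1/(2\sqrt2)$ for every $\sigma$. Likewise $g(y_i)=1/(2x_i)$ if $\sigma_i=0$.

If $\sigma_i=1$, then $H_\sigma$ equals $2x_i(p+y_i)+h^2$ on $I_i$, and by convexity it is at least this line everywhere. The quantity $2x_i(p+y_i)$ is at most 9 on $[0,3)$ and at least 1 at $p=x_i$. Therefore
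$$\frac1{2x_i(1+h^2)}\le g(y_i)\le\frac1{2x_i(1+h^2/9)}.$$

**The tree.** Use $K$ groups of $m=K^6$ brokers, with $K$ as large as $1+7K^7\le n$ allows. In group $i$, edges from brokers to relays have weight $x_i(1+h^2/20)/2$. Each relay has two leaves, on edges of weight $\sqrt2\,y_i$. A relay then has potential $y_i$, and a broker has potential $\frac12+\xi_i$, where
$$\xi_i=\frac{h^2}{40}\ \text{ if }\sigma_i=0,\qquad-\frac{h^2}2\le\xi_i\le-\frac{h^2}{40}\ \text{ if }\sigma_i=1.$$

**The losses.** Quoting $p$ to such a broker yields $Q_\sigma(p)(p+\frac12)+\xi_iQ_\sigma(p)$. The first term is at most $\frac12$, with equality on $[0,1]$. Also $Q_\sigma(\frac12)=\frac12$.

- If $\sigma_i=0$, price 0 yields $\frac12+\xi_i$, while prices $p\ge\frac12$ yield at most $\frac12+\xi_i/2$.
- If $\sigma_i=1$, price 1 yields $\frac12+\xi_i/3$, while prices $p<\frac12$ yield at most $\frac12+\xi_i/2$.

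So a price on the wrong side of $\frac12$ loses at least $h^2/240$. For $p\in I$, the first term is at most
$$\frac12-\frac{(p-1)^2}{2(2+p^2)}\le\frac12-\frac1{750}.$$
Hence Lemma 1(b) applies to $I$ with $\gamma=1/1000$.

**Averaging.** Let $\bar L$ be the average of $\mathbb E_\sigma L$ over $\sigma$, and suppose $\bar L\le K^5$. Let $\mathrm{TV}_{\sigma,i}$ be the distance between the laws of the opening under $\sigma$ and under $\sigma$ with bit $i$ flipped. By (2), Lemma 1(b) and concavity, its average over $\sigma$ and $i$ is at most
$$\sqrt{h^4(1+1000\bar L)/(2K)}\le\tfrac12.$$
For each such pair of curves, the expected fractions of wrongly priced brokers in group $i$ sum to at least $1-\mathrm{TV}_{\sigma,i}$. On average, at least a quarter of all brokers are therefore wrongly priced, and
$$\bar L\ge\frac{Km}4\cdot\frac{h^2}{240}=\frac{K^5}{96000}.$$
In either case $\bar L=\Omega(K^5)=\Omega(n^{5/7})$, and Lemma 1(a) applies. ∎

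### 3.3 The Roles of Timing and Submodularity

The trees above use the fact that the cascade sets the time of each quote, as in [3, 11]. In IC-V, the choice of seeds alone forces the exponent $3/4$.

**Theorem 4.** *There are acyclic IC-V networks on which every policy has regret $\Omega(n^{3/4})$ for some demand curve, even if it may postpone quotes arbitrarily.*

*Proof.* Let $m=\lfloor n/28\rfloor$, and define $\eta,J,x_j$ as in Theorem 2. Let $Q_0(0)=1$ and $Q_0(p)=\min\{\frac14,\frac1{p+1}\}$ on $(0,8]$, with $Q_0=0$ above 8. Obtain $Q_j$ by raising it to $1/x_{j-1}$ on $(x_{j-1}-1,x_j-1]\subseteq I=(3,6]$. Again (2) applies with $\delta=10\eta^2$. All these curves have $g(0)=8/9$. We have $g(1)=1$ under $Q_0$ and $g(1)=1+4\eta$ under $Q_j$.

By [12], there is a 9-regular bipartite multigraph with sides $X,X'$ of size $m$ and second eigenvalue at most $2\sqrt8$. Since $(9-2\sqrt8)/2>1$, every vertex set $U$ has edge boundary $|\partial U|\ge\min\{|U|,2m-|U|\}$. Build the network as follows.

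- Each vertex is a user without in-edges, called a *hub*.
- Each edge is a user whom either endpoint influences with probability 1.
- Each hub in $X$ has five leaves, on edges of weight $\frac9{40}(4+8\eta)$. They give her potential $4+8\eta$.
- Each hub in $X'$ has four relays, on edges of weight 1. Each relay has two leaves, on edges of weight $\frac9{16}$, and so has worth $g(1)$.

Seeding all of $X$ at price 0 shows that $\mathrm{OPT}(Q_0)\ge4m+8\eta m$. Seeding $X'$ shows that $\mathrm{OPT}(Q_j)\ge4m+16\eta m$.

Fix a policy. Let $B\subseteq X$ and $B'\subseteq X'$ be the hubs that adopt, and let $U=(X\setminus B)\cup B'$. If $n_k$ edges have exactly $k$ adopting endpoints, then
$$\tfrac89(n_1+n_2)-4(|B|+|B'|)=\tfrac49n_1=4m-\tfrac49|\partial U|.$$
A positive quote to a hub earns less than 1 in expectation, and wastes her cost of 8 with probability at least $3/4$. Let $L$ be the total loss of non-hubs, plus 4 per non-hub seed, plus 5 per positive quote to a hub. Summing (1) over non-hubs gives
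$$\pi\le4m+\mathbb E\big[8\eta|B|+4(g(1)-1)|B'|-\tfrac49|\partial U|-L\big].\tag{3}$$
If $|B|\ge m/2$, then $|\partial U|\ge|B'|/2$. Otherwise $8\eta(m-|B|)\ge4\eta m$. So the regret $\Lambda$ under $Q_0$ satisfies
$$\Lambda\ge\mathbb E_0\big[\tfrac29\min\{|B'|,\eta m\}+L\big].$$

Stop the history as soon as at least $\eta m$ hubs of $X'$ have adopted. Before then, at most $4\min\{|B'|,\eta m\}$ relays arrive. Under $Q_0$, a quote in $I$ to any other user accounts for at least $\frac89-\frac67=\frac2{63}$ of $L$. Hence $\mathbb E_0N_I\le32\Lambda$.

Suppose $\Lambda\le\kappa m^{3/4}$ for a small constant $\kappa$. Then $\Pr_0[|B'|\ge\eta m]\le5\kappa$, and (2) gives $\mathrm{TV}\le\sqrt{1280\kappa}$ for some $j$. For small $\kappa$ this implies $\mathbb E_j|B'|\le m/4$. By (3), the regret under $Q_j$ is at least $4\eta m$. ∎

**Proposition 1.** *With monotone activation functions that are not submodular, the minimax regret can be $\Omega(n)$.*

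*Proof.* Let a root surely influence $m$ *inputs*, and let $3m$ *outputs* arrive exactly when all inputs have adopted. Put $s=c/2$. Under $Q_0$, every valuation is $s$. Under $Q_1$, it is $s$ with probability $1-1/m$ and 0 otherwise. Then $\mathrm{OPT}(Q_0)\ge4sm-O(1)$ and $\mathrm{OPT}(Q_1)\ge3sm-O(1)$.

Let $N$ count the positive quotes to inputs, up to and including the first refusal by an input. Every seed costs more than she pays, so the expected profit is at most
$$s\big(\mathbb EN+3m-2m\Pr[\text{some input refuses}]\big).$$
Under $Q_1$, this probability is at least $\mathbb E_1N/m$. The two regrets are therefore at least $s(m-\mathbb E_0N)-O(1)$ and $s\,\mathbb E_1N-O(1)$. Since $\mathbb E_1N\ge(1-1/m)^{4m+1}\mathbb E_0N$, one of them is $\Omega(m)$. ∎

### 3.4 The General Case: Repairing a Cascade

When a user refuses unexpectedly, the seller can act as if she had bought and seed the users she would have influenced. It must do this without seeing any thresholds. We show that the cost is small on submodular networks.

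The seller simulates a *shadow campaign* alongside the real one. It keeps a growing list $A$ of shadow adopters. The real adopters form a subset $R\subseteq A$, and the members of $A\setminus R$ are *phantoms*. A user is *open* until she is influenced in the shadow. Users who were quoted before the simulation began are *spent*, and all others are *live*. A live user is influenced in reality exactly when she is influenced in the shadow. In particular, the shadow's live seeds are really seeded.

For an open user $z$, let $a_t=f_z(A)$ and $r_t=f_z(R)$ at the start of round $t$, with $a_0=r_0=0$. Put
$$h_t=\frac{a_t-a_{t-1}}{1-a_{t-1}},\qquad k_t=\frac{r_t-r_{t-1}}{1-r_{t-1}}.$$

**The Repair Rule.** If $z$ is live, she arrives with conditional probability $k_t$. If she does not arrive, the seller seeds her with probability $(h_t-k_t)_+/(1-k_t)$. Such a seed is a *repair*. If $z$ is spent, the seller flips a private coin of bias $\max\{h_t,k_t\}$. In both cases she is influenced in the shadow with conditional probability $\max\{h_t,k_t\}$, independently of the other open users.

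Let $\mathbb E_z$ refer to the modified shadow campaign in which this rule never influences $z$, and everything else keeps its conditional law given the past. Stop this process if $z$ is seeded or a round starts with $a_t=1$. Whenever a user joins $A$, assign her the resulting increase in $f_z(A)$. Let $b_z$ be the total assigned to phantoms.

**Lemma 2 (Repair).** *If $f_z$ is submodular, then $\Pr[z\text{ is repaired}]\le1/n+\mathbb E_z[b_z]\ln n$.*

*Proof.* While $z$ is open, the shadow campaign is the modified process, killed in round $t$ with probability $\max\{h_t,k_t\}$. It survives to round $t$ with probability at most $\prod_{s<t}(1-h_s)=1-a_{t-1}$. Hence
$$\Pr[z\text{ is repaired}]\le\mathbb E_z\sum_t(1-a_{t-1})(h_t-k_t)_+.$$
Write $a_t=\rho_t+\beta_t$, where $\rho_t$ is the amount assigned to real adopters and $\beta_t$ the amount assigned to phantoms. Submodularity gives $r_t-r_{t-1}\ge\rho_t-\rho_{t-1}$, and thus also $r_{t-1}\ge\rho_{t-1}$. So $k_t\ge(\rho_t-\rho_{t-1})/(1-\rho_{t-1})$, and
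$$(1-a_{t-1})(h_t-k_t)_+\le(\beta_t-\beta_{t-1})+\beta_{t-1}\frac{\rho_t-\rho_{t-1}}{1-\rho_{t-1}}.$$
Throughout the process, $\beta_t\le b_z$ and $\rho_t\le1-b_z$. The sum over $t$ is therefore zero if $b_z=0$, and otherwise it is at most
$$b_z+b_z\int_0^{1-b_z}\frac{dx}{1-x}=b_z\ln\frac e{b_z}\le b_z\ln n+\frac1n.$$
The last step bounds a concave function by its tangent at $1/n$. ∎

## 4 Profit Maximization Algorithms

All three policies start with the same test market. They differ in how they run the rest of the campaign.

### 4.1 The Test Market

Let $\varepsilon\le1/4$ be a power of $1/2$, and let $\Gamma=\{0,\varepsilon,\dots,1\}$. An estimate $\hat Q:\Gamma\to[0,1]$ is *accurate* if $|\hat Q-Q|\le\varepsilon$ on $\Gamma$.

**Lemma 3 (cf. [14, 15]).** *With probability at least $1-\varepsilon$, an accurate estimate can be computed from $M=O(\varepsilon^{-3}\log(1/\varepsilon))$ quotes. For regular curves, $M=O(\varepsilon^{-5/2}\log^2(1/\varepsilon))$ quotes suffice.*

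*Proof.* Let $\zeta=\varepsilon/C$ for a large constant $C$. *Measure* a grid price by quoting it $O(\zeta^{-2}\log(1/\varepsilon))$ times. By Hoeffding's inequality, all measurements have error at most $\zeta$ with probability at least $1-\varepsilon$. Assume this event. Measuring every grid price proves the first claim.

For a regular curve, put $H=1/Q$. For an interval $[a,b]$ with midpoint $x$, let
$$\Delta=Q(x)-\frac{2Q(a)Q(b)}{Q(a)+Q(b)}.$$
The measured version $\hat\Delta$ has error at most $3\zeta$. Starting from $[0,1]$, measure the endpoints of the current interval, and stop if its length is $\varepsilon$. Otherwise measure its midpoint and apply the first rule that fits:

1. If $\hat Q(a)\le20\zeta$, output 0 inside the interval.
2. If $\hat Q(b)\ge\hat Q(a)/2$ and $\hat\Delta\le4\zeta$, interpolate $1/\hat Q$ linearly between $a$ and $b$.
3. Otherwise, recurse on both halves.

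Rule 1 has error at most $21\zeta$. Under rule 2, the true and measured values on $[a,b]$ are all $\Theta(Q(a))$. So the chord of $H$ exceeds $H(x)$ by $O(\zeta H(a)^2)$. The chord minus $H$ is concave and nonnegative, so it never exceeds twice its midpoint value. The measured chord is within $O(\zeta H(a)^2)$ of the true chord. Taking reciprocals gives error $O(\zeta)$.

Now count the intervals split at one depth. Each has $Q(a)>19\zeta$, so only $O(\log(1/\zeta))$ of them have $Q(b)<0.6\,Q(a)$. The others satisfy $\hat Q(b)\ge\hat Q(a)/2$. They therefore have $\Delta>\zeta$, which implies
$$H(a)+H(b)-2H(x)\ge2\zeta H(a)^2.$$
Suppose $k$ of these have $H(a)\in[2^j,2^{j+1})$. The increments of $H$ over successive half-intervals are nonnegative and nondecreasing. Hence $H$ rises by at least $2i\zeta4^j$ over the $i$-th of the $k$ intervals. Its total rise over them is at most $2^{j+2}$, so $k\le2(\zeta2^j)^{-1/2}$.

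Summing over $j\ge0$ and over all depths gives $O(\varepsilon^{-1/2}\log(1/\varepsilon))$ measurements. We abort if this budget is exceeded. ∎

In round 0, the seller seeds a uniformly random set $T$ of $M\le n$ users and runs this procedure on them in random order. It declines any it does not need. Let $T_+$ be the testers who adopt, and let $T_-=T\setminus T_+$. The sequence of prices and answers is independent of the testers' identities, of all thresholds, and of the other users' valuations.

An inaccurate estimate adds at most $2\varepsilon n$ to the regret, so the proofs below assume accuracy. We take $\varepsilon=\Theta(n^{-1/4})$ for arbitrary curves and $\varepsilon=\Theta(n^{-2/7})$ for regular ones. These choices give, respectively,
$$\varepsilon n+M=O(n^{3/4}\log n)\qquad\text{and}\qquad\varepsilon n+M=O(n^{5/7}\log^2n).\tag{4}$$

### 4.2 Acyclic Networks: The Sweep Algorithm

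> **Algorithm 1: Sweep**
> 1. Run the test market.
> 2. In reverse topological order, compute $Y_u=\sum_zw_{uz}\lambda_z$, then $W_u=\max_{p\in\Gamma}\hat Q(p)(p+Y_u)$ with a maximizer $p_u$, and $\lambda_u=\min\{c,W_u\}$.
> 3. From now on, quote $p_u$ whenever $u$ is influenced.
> 4. In each later round without arrivals, seed the first inactive user in topological order with $W_u>c$. Stop if there is none.

The cap in $\lambda_u$ reflects that reaching a user is never worth more than the cost of seeding her.

**Theorem 5.** *On every acyclic LT-V network, Sweep runs in polynomial time and has regret at most $7\varepsilon n+4M$ against $\mathrm{OPT}$.*

*Proof.* The running time is clear. Let $\Phi=\sum_u(W_u-\lambda_u)$. In a given campaign, let $s_u,i_u,x_u$ be the probabilities that $u$ is seeded, is influenced, and adopts. Put $e_u=\sum_tw_{tu}x_t$. Then $\sum_u\lambda_ue_u=\sum_uY_ux_u$ and $\sum_uY_u\le n$.

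Consider any plan with prices $p'_u\in\Gamma$. By acyclicity, $\theta_u$ is independent of the adoptions of $u$'s in-neighbors, so $i_u\le s_u+e_u$. Also $x_u=i_uQ(p'_u)$. The plan's profit is
$$\sum_u(p'_ux_u-cs_u)\le\sum_u\big(p'_ux_u-\lambda_u(i_u-e_u)\big)=\sum_ui_u\big(Q(p'_u)(p'_u+Y_u)-\lambda_u\big)\le\Phi+2\varepsilon n.$$
Allowing for rounding, $\mathrm{OPT}(Q)\le\Phi+3\varepsilon n$.

Now consider Sweep, conditional on the test market. Once step 4 seeds $u$, no user earlier in the order adopts. So the fate of each user depends only on the thresholds and valuations of herself and earlier users. Moreover, a non-tester arrives exactly when the final adopters reach her threshold. Hence $i_u=s_u+e_u$ and $x_u=i_uQ(p_u)$ for $u\notin T$.

For such a user, either $W_u\le c$ and $s_u=0$, or $\lambda_u=c$ and $i_u=1$. In both cases,
$$cs_u=\lambda_u(i_u-e_u)\qquad\text{and}\qquad i_u(W_u-\lambda_u)=W_u-\lambda_u.$$
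For a tester, $-cs_u\ge\lambda_ue_u-2$. The profit is therefore at least
$$\sum_{u\notin T}i_u\big(Q(p_u)(p_u+Y_u)-\lambda_u\big)-2M\ \ge\ \Phi-\sum_{u\in T}W_u-2\varepsilon n-2M.$$
Finally, $W_u\le1+d_u$, so $\mathbb E\sum_{u\in T}W_u\le2M$. Adding $2\varepsilon n$ for inaccurate estimates completes the proof. ∎

Sweep competes with the best plan without computing it. It can do so because it places its seeds one at a time.

### 4.3 Submodular Networks: The Plan-and-Repair Algorithm

> **Algorithm 2: Plan-and-Repair**
> 1. Run the test market. For $p\in\Gamma$, put $\tilde Q(p)=\min\{1,\ \varepsilon+\min_{p'\le p}\hat Q(p')\}$.
> 2. Ask a ProMax solver for a plan $(S,\mathbf p)$, with prices in $\Gamma$, for the distribution on $\Gamma$ with demand curve $\tilde Q$.
> 3. Still in round 0, start a shadow campaign with spent set $T$. Put $T_+$ in $A$ and $R$, leave all other users open, and seed $S\setminus T_+$ in the shadow. Apply the repair rule in every later round.
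> 4. When $u$ is influenced in the shadow, let $q=\tilde Q(p_u)$.
>    - If $u\in T_-$, make her a phantom with probability $q$.
>    - If $u$ is live and $q\le1/2$, quote 0 with probability $4\varepsilon$, and $p_u$ otherwise.
>    - If $u$ is live and $q>1/2$, quote $p_u$. If she refuses, make her a phantom with probability $2\varepsilon/(1-q+2\varepsilon)$.

Within a round, step 4 handles users in a fixed order. Everyone who buys joins $A$ and $R$.

**Theorem 6.** *On every submodular network, Plan-and-Repair earns at least*
$$\mathbb E\,\pi_{\tilde Q}(S,\mathbf p)-O(\varepsilon n\log n+M\log^2n).$$
*If the solver is an $\alpha$-approximation, the first term can be replaced by $\alpha\,\mathrm{OPT}(Q)$. With an exact solver, the regret against $\mathrm{OPT}$ is $\tilde O(n^{3/4})$, and $\tilde O(n^{5/7})$ for regular curves.*

*Proof.* Accuracy gives $Q\le\tilde Q\le Q+2\varepsilon$ on $\Gamma$. Hence $\mathrm{OPT}(\tilde Q)\ge\mathrm{OPT}(Q)-\varepsilon n$, and by (4) it suffices to prove the first claim.

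**The shadow earns what the plan promises.** In every case of step 4, $u$ joins $A$ with probability at least $q$. In the second case, the probability is $Q(p_u)+4\varepsilon(1-Q(p_u))\ge Q(p_u)+2\varepsilon$. In the third, the bound follows from $1-Q(p_u)\le1-q+2\varepsilon$. This inequality also shows that a live user becomes a phantom with probability at most $4\varepsilon q$.

Open users are influenced with conditional probability at least $h_t$. We can therefore generate the shadow from independent uniform thresholds $\theta'_z$, independent coins of bias $\tilde Q(p_u)$, and auxiliary randomness, so that two properties hold. An open $z$ is influenced whenever $f_z(A)\ge\theta'_z$, and an influenced user joins $A$ whenever her coin succeeds. The final $A$ is then closed under the plan's adoption rule, so it contains the plan's adopters under $\tilde Q$. Thus
$$\mathbb E\sum_{u\in A}p_u-c|S|\ge\pi_{\tilde Q}(S,\mathbf p).$$
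The real profit falls short of the left side by at most $2M$ for testers, $4\varepsilon n$ for free samples and live phantoms, and the cost of repairs.

**Repairs are rare.** Condition on the test's prices and answers and on $T_+$. Then $T_-$ is a uniformly random subset of $V\setminus T_+$ of known size. In the modified process for $z$, reveal whether a user is in $T_-$ only when step 4 handles her. The shadow's transition probabilities do not depend on unrevealed memberships.

Let $\mu_j$ be the fraction of unrevealed users who lie in $T_-$, just before the $j$-th user is handled. This is a martingale that starts at most at $M/n$. The maximal inequality gives $\Pr[\max_j\mu_j\ge x]\le M/(nx)$, so
$$\mathbb E_z\max_j\mu_j\le(M/n)(1+\ln n).$$

Given the past, the $j$-th user becomes a phantom with probability at most $(\mu_j+4\varepsilon)q$, and joins $A$ with probability at least $q$. The increase $\Delta_j$ that she would cause in $f_z(A)$ is determined by the past. The realized increases sum to at most 1, so
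$$\mathbb E_zb_z\le\mathbb E_z\sum_j(\mu_j+4\varepsilon)\,\Delta_j\,\mathbf 1\{\text{the }j\text{-th user joins }A\}\le4\varepsilon+\frac Mn(1+\ln n).$$
Summing Lemma 2 over $z$ completes the proof. ∎

Theorems 2 and 3 also apply to IC-V. So both rates are tight for independent cascade as well, against $\mathrm{OPT}$.

### 4.4 Competing with a Fully Adaptive Seller

An adaptive policy need not benefit from extra adopters or earlier arrivals. To compete with $\mathrm{OPT}^*$, the shadow must therefore have exactly the intended law.

**Theorem 7.** *On every LT-V network, there is a policy with regret $O((\varepsilon n+M)\log n)$ against $\mathrm{OPT}^*$.*

*Proof.* Run the test market and fix its outcome. Let $\mathcal C$ be the set of curves within $\varepsilon$ of $\hat Q$ on $\Gamma$. Choose $Q'\in\mathcal C$ and a policy $\Pi'$ for a fresh campaign such that $\pi_{Q'}(\Pi')\ge\sup_{Q\in\mathcal C}\mathrm{OPT}^*(Q)-1$. Put
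$$D_T=\sum_{t\in T}\Big(1+d_t+\sum_uw_{tu}d_u\Big).$$
Over the choice of $T$, we have $\mathbb ED_T\le3M$. So it suffices to find one continuation that, for every $Q\in\mathcal C$, gives total profit at least
$$\pi_{Q'}(\Pi')-O((\varepsilon n+D_T)\log n).\tag{5}$$

There are finitely many deterministic continuations with prices in $\Gamma\cup\{2\}$, and payoffs are bounded. By the minimax theorem, it suffices to achieve (5) on average over an arbitrary finitely supported prior on $\mathcal C$, using a continuation that knows the prior. Fix such a prior.

**Absorbing the test.** In round 1, the testers who bought cause a set $Z$ of users to arrive. Decline them all, and let $D=T\cup Z$ be the spent set. With $\tau_z=\sum_{u\in T_+}w_{uz}$, define
$$w'_{uz}=\begin{cases}w_{uz},&z\in T,\\ w_{uz}\mathbf 1\{u\in T_+\}/\tau_z,&z\in Z,\\ w_{uz}\mathbf 1\{u\notin T_+\}/(1-\tau_z),&z\notin D.\end{cases}$$
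A live user's threshold is now uniform on $(\tau_z,1]$. Live users therefore arrive according to the LT weights $w'$, counting only adopters outside $T$. Each $z\notin T$ lies in $Z$ independently with probability $\tau_z$. Hence the vectors $w'_{\cdot z}$ are independent and have means $w_{\cdot z}$.

**The simulation.** Run $\Pi'$ as a shadow campaign with weights $w'$, starting with $A=R=\emptyset$ and all users open. Apply the repair rule, and show $\Pi'$ only the shadow's arrivals and answers.

Suppose $\Pi'$ quotes $p$ to $u$. If $u$ is spent, make her a phantom with probability $Q'(p)$. If she is live and $Q'(p)=0$, decline her. Otherwise round $p$ down to $\bar p\in\Gamma$, and let $\bar q$ be the current posterior mean of $Q(\bar p)$. Since the prior is supported on $\mathcal C$, we have $\bar q\ge Q'(p)-2\varepsilon$.

- If $\bar q\ge Q'(p)$, quote $\bar p$ with probability $Q'(p)/\bar q$, and decline otherwise.
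- If $\bar q<Q'(p)$, quote $\bar p$. If she refuses, make her a phantom with probability $(Q'(p)-\bar q)/(1-\bar q)$.

Given the past, $u$ joins $A$ with probability exactly $Q'(p)$. If she is live, she becomes a phantom with probability at most $2\varepsilon$.

**The shadow has the right law.** Linear activation functions satisfy $h_t\ge k_t$, so open users arrive in the shadow with probability exactly $h_t$. This is also their arrival probability in the live-edge description of [8]. There, each $z$ secretly picks at most one parent, choosing $u$ with probability $w'_{uz}$, and arrives after that parent joins $A$.

After averaging over $Z$, these choices are independent and have probabilities $w_{uz}$. The history shown to $\Pi'$ thus has exactly the law of a fresh campaign on the original network under $Q'$. Its expected shadow profit is $\pi_{Q'}(\Pi')$.

**The cost of the simulation.** The real profit is lower by at most $M\le D_T$ for the test, $\mathbb E|D|\le D_T$ for spent users, $3\varepsilon n$ for rounding and live phantoms, and the cost of repairs. Given $Z$,
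$$\mathbb E_zb_z\le\sum_{u\ne z}w'_{uz}\big(2\varepsilon+\mathbf 1\{u\in D\}\big).$$
For $u\ne z$, the weight $w'_{uz}$ is independent of the event $u\in D$. Averaging over $Z$ and summing over $z$ therefore gives at most
$$2\varepsilon n+\sum_ud_u\Pr[u\in D]\le2\varepsilon n+D_T.$$
By Lemma 2, the expected number of repairs is at most $1+(2\varepsilon n+D_T)\ln n$. This proves (5). ∎

Together with (4), this completes the proof of Theorem 1.

## 5 Conclusions and Discussions

A seller who knows an LT-V network and can add seeds during the campaign does not need to know the users' common demand curve. It loses a vanishing amount per user, even against an informed and fully adaptive seller. The worst-case loss is polynomially larger than in pricing without word of mouth. A test market followed by repairs attains it up to logarithmic factors.

The policy of Theorem 7 is not efficient, and on cyclic networks Theorem 6 is only as efficient as its solver. Our results are theoretical, and we have not evaluated the algorithms on data. We do not know whether postponing quotes lowers the exponents in LT-V, or in IC-V with regular curves. Learning the influence weights and the demand curve in the same campaign also remains open.
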